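# Injection-Robust Streaming Matching Beyond Two-Thirds

Claude

*Autonomous unpublished manuscript*

## Abstract

How large a matching can be found in one pass with linear memory, if only the edges of one hidden matching arrive in random order and an adversary chooses and places all the others? This is maximum matching under adversarial injections. The best published approximation factor is $1/2+\gamma$, for a small constant $\gamma$. We give an algorithm for general graphs whose factor is arbitrarily close to
$$\alpha=1-\frac{1}{3\int_0^1e^{u^2}du}=0.7721\ldots$$
The starting point is the pooling idea of deletion-robust submodular maximization, with the hidden matching in the role of the deleted set. The algorithm stores $O(n)$ words. Its running time is exponential.

## 1. Introduction

The order of a data stream can decide what is computable from it. For maximum matching, a one-pass algorithm with $n\operatorname{polylog}n$ memory cannot beat the factor $1/2$ if the order is adversarial (Assadi et al., 2026). If the order is uniformly random, a factor of $1-\delta$ is possible (Farhadi et al., 2026). Uniform order is a strong assumption, however. Algorithms designed for it typically treat a short prefix as a fair sample of the graph, and a burst of unrelated edges invalidates that step.

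Garg et al. (2020) proposed the *adversarial injections* model to rule out such arguments. The good elements are shuffled, and an adversary who does not see the shuffle inserts any amount of noise at any positions. They asked whether random-order guarantees can be recovered in this model, and they obtained $1/2+\gamma$ for matching. The natural milestone is $2/3$. This is the limit of the standard matching sparsifiers, and until late 2026 the best factor even for uniform order was about $2/3+10^{-14}$ (Assadi and Behnezhad, 2021).

In this paper, we show that $2/3$ is not a barrier under injections. We borrow an idea that Kazemi et al. (2017) used to protect a data summary against deletions. Their algorithms hold the useful elements in a pool and commit only to a small random part of it. A set fixed in advance by an adversary therefore barely meets the committed part. We apply this to the hidden matching. The committed part then becomes independent of the order of nearly all of that matching, and it can be used to decide which further edges to store.

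**Our contributions:** For every fixed $\delta>0$, we obtain the following results on general graphs.

- Streaming: a one-pass algorithm with expected approximation factor $\alpha-\delta$ under adversarial injections. It uses $O_\delta(n)$ words and needs neither the stream length nor the optimum value.
- Distributed: a one-way protocol with the same factor and $O_\delta(n)$-word messages, for any number of machines, when only the edges of one maximum matching are partitioned at random.

Table 1 lists the known guarantees. Our result concerns memory and passes. We do not obtain polynomial time, and we do not claim that $\alpha$ is optimal.

Table 1: One-pass matching algorithms with $n\operatorname{polylog}n$ memory.

| Algorithm | Order | Approx. |
| --- | --- | --- |
| Greedy | adversarial | $1/2$ |
| Bernstein (2020) | uniform | $2/3-\delta$ |
| Assadi and Behnezhad (2021) | uniform | about $2/3+10^{-14}$ |
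| Farhadi et al. (2026) | uniform | $1-\delta$ |
| Garg et al. (2020) | injections | $1/2+\gamma$ |
| This paper | injections | $0.772$ |

## 2. Related Work

Konrad et al. (2012) first beat $1/2$ in uniform order. Bernstein (2020) reached $2/3-\delta$ with the edge-degree constrained subgraphs of Bernstein and Stein (2016). He builds such a subgraph from a prefix and then stores all edges whose endpoints have low degree in it. Assadi and Behnezhad (2021) added an augmentation phase. These two algorithms are the closest to ours, and we use Bernstein's degree rule and the associated potential argument. Their guarantees, like that of Farhadi et al. (2026), assume that all edges are shuffled. Cipriani Huete et al. (2025) studied two-party communication in which only a maximum matching is split at random, and obtained the factor $3/4$.

Random selection from a pool is the main tool of Kazemi et al. (2017). Related buffering and subsampling steps appear in Chekuri et al. (2015) and Feldman et al. (2018).

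We also use four other known ideas. Our family of vertex covers comes from the container method of Kleitman and Winston (1982), and we weight its members exponentially, as in Littlestone and Warmuth (1994). Agrawal et al. (2019) and Liu et al. (2021) observed, for elements assigned independently to windows, that an unstored element keeps a fair chance of arriving next. Lemma 7 proves a version for the injection model. Hashing vertices into few buckets is due to Assadi et al. (2016) and Chitnis et al. (2016).

## 3. Problem Definition

An *injected stream* on $n$ vertices is generated as follows. The adversary fixes a sequence of edges and marks $k$ positions, called *slots*, whose edges form a matching $O$. The edges of $O$ are then permuted uniformly at random among the slots. The algorithm knows only $n$, and its output is compared with $\mathrm{OPT}=k$.

Garg et al. (2020) allow any set of good edges to be shuffled. Their model reduces to this one by taking $O$ to be a maximum matching of the good edges and conditioning on the positions of all other edges.

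We write $\mu(W)$ for the maximum matching size of an edge set $W$. A word has $O(\log n)$ bits.

**Definition 1** *An algorithm computes an $(a,s)$-injection-robust core-set if, on every injected stream, it returns a set $W$ of stream edges with $\mathbb E[\mu(W)]\ge ak-s$.*

We measure progress with partial vertex covers. For $z\in[0,1]^V$, let $|z|=\sum_v z_v$. The *deficit* of a pair $uv$ is $d_z(uv)=\max\{0,1-z_u-z_v\}$, and the pair is *uncovered* if its deficit is positive. Deficits of edge sets are sums. Define
$$\operatorname{val}_W(z)=|z|+\max\{d_z(M): M\subseteq W\text{ is a matching}\}.$$
This quantity is nondecreasing in $W$. Raising one coordinate of $z$ by $s$ increases it by an amount in $[0,s]$. In particular, $0\le\operatorname{val}_W(z)\le|V|$.

## 4. Robustness and Matching

Our algorithm stores an edge if it passes either of two tests. The first test is a degree rule with respect to a sparse graph $H$. All edges that pass it are kept in a pool, but only a random $\epsilon$ fraction of them may change $H$.

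From $H$ we derive a family of partial covers, whose logarithmic size is a small fraction of the number of vertices. One member will have value close to the matching size of the final core-set, so it is enough to make all their values large. The second test stores an edge if it raises the value of a noticeable share of the currently worst covers. The next example shows why the family must not depend on the order of $O$.

**Example 1** *Suppose the first half of $O$ has arrived and has been stored. For a vector $z$ fixed in advance, the stored edges carry about half of $d_z(O)$. Now choose $z$ afterwards, by putting $1$ on one endpoint of each stored edge. Then $d_z(O)=k/2$, but the stored edges carry none of it.*

### 4.1 Core-Set Algorithm

In this section the vertex set $V$ has size $N$, and the stream may repeat pairs. The graphs $H$ and $W$ are simple. Let $1/\epsilon\ge4$ be an integer. Choose an integer $\Delta\ge2/\epsilon^2$ with $2\ln(e\Delta)/\Delta\le\epsilon^2/8$, and set
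$$\beta=3\Delta/\epsilon,\qquad \eta=-2\ln(1-\epsilon)\in[2\epsilon,3\epsilon].$$

A pair $uv$ is *light* if $\deg_H(u)+\deg_H(v)\le\beta-2$, and *heavy* otherwise. Every stream position has an independent coin that shows heads with probability $\epsilon$. A light edge is always stored, but it enters $H$ only on heads. A new *epoch* begins after every $N$ insertions into $H$. We let $H_j$ be the graph $H$ at the start of epoch $j$.

Let $\mathcal F$ be the family of subsets of $\{1,\dots,2N\}$ of size at most $2N/\Delta$. We call them *fingerprints*. By the choice of $\Delta$,
$$\ln|\mathcal F|\le \frac{2N}{\Delta}\ln(e\Delta)\le\frac{\epsilon^2N}{8}.\tag{1}$$
Algorithm 1 turns a fingerprint $F$ into a vector $z^F\in\{0,\frac12,1\}^V$ for the current epoch. Each step raises $|z|$ by at least $1/2$, so there are at most $2N$ steps. The vector $z^F$ can only grow from one epoch to the next.

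---
**Algorithm 1:** COVER$(F;H_1,\dots,H_j)$

1. Set $z\leftarrow0$ and $c\leftarrow0$.
2. For $l=1,\dots,j$, repeat the following while some vertex has at least $\Delta$ uncovered edges in $H_l$:
   - Let $v$ be the first such vertex, and set $c\leftarrow c+1$.
   - If $c\notin F$, raise $z_v$ by $1/2$.
   - If $c\in F$, raise $z_u$ by $1/2$ for every uncovered edge $uv\in H_l$.
3. Return $z$.
---

The *profile* of $F$ is the list of the numbers $\lfloor|z^F|/(\epsilon N)\rfloor$ over all epochs so far. A *group* is the set of all fingerprints with a given profile. For a group $\Gamma$ and $F\in\Gamma$, put
$$p_F=\frac{e^{-\eta\operatorname{val}_W(z^F)}}{\sum_{F'\in\Gamma}e^{-\eta\operatorname{val}_W(z^{F'})}}.$$
The *gain* of a pair $e$ for $\Gamma$ is
$$g_\Gamma(e)=\sum_{F\in\Gamma}p_F\big(\operatorname{val}_{W+e}(z^F)-\operatorname{val}_W(z^F)\big)\in[0,1].$$

---
**Algorithm 2:** INJECTION-CORESET

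1. Set $W,H,H_1\leftarrow\emptyset$.
2. For each arriving edge $e$:
   - (a) If $g_\Gamma(e)\ge\epsilon$ for some group $\Gamma$, add $e$ to $W$.
   - (b) If $e$ is light and $e\notin H$, add $e$ to $W$. Abort if this condition has held more than $\beta^2N/\epsilon^2$ times.
   - (c) If $e$ is light, $e\notin H$ and the coin shows heads, insert $e$ into $H$. Then, while $H$ has an edge whose endpoint degrees sum to more than $\beta$, remove the lexicographically first one from $H$. Start a new epoch if one is due.
3. Return $W$.
---

Edges never leave $W$, so $W$ contains every version of $H$.

**Theorem 1** *There is an absolute constant $C$ such that, for every $\epsilon$ as above and all $N\ge N_0(\epsilon)$,* INJECTION-CORESET *has the following properties:*

- *It computes an $(\alpha,C\epsilon N)$-injection-robust core-set.*
- *It makes one pass and uses $O_\epsilon(N)$ words, including working space.*

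**Proof** We first bound the memory. We then reduce the approximation guarantee to a lower bound on the values of the vectors $z^F$, and finally prove that bound.

**Lemma 1** *There are at most $\beta^2N/4$ insertions into $H$, and hence at most $\beta^2$ epochs. The algorithm aborts with probability at most $\epsilon$.*

**Proof** Consider the potential
$$(2\beta-1)|H|-\sum_v\deg_H(v)^2=\sum_v\deg_H(v)\big(\beta-\tfrac12-\deg_H(v)\big)\le\beta^2N/4.$$
It starts at zero. Inserting an edge whose degree sum is $s\le\beta-2$ changes it by $2\beta-2s-3\ge1$. Removing an edge whose degree sum is $s\ge\beta+1$ changes it by $2s-2\beta-1\ge1$. This bounds the number of insertions.

Whenever the condition in (b) holds, an insertion follows with probability $\epsilon$, independently of the past. So the condition holds at most $\beta^2N/(4\epsilon)$ times in expectation, and Markov's inequality completes the proof. ∎

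For a group $\Gamma$, define its soft minimum
$$S(\Gamma)=-\frac1\eta\ln\sum_{F\in\Gamma}e^{-\eta\operatorname{val}_W(z^F)}.$$
We have $\operatorname{val}_W(z^F)=S(\Gamma)+\eta^{-1}\ln(1/p_F)$, and the entropy of $p$ is at most $\ln|\mathcal F|$. By (1),
$$S(\Gamma)\le\min_{F\in\Gamma}\operatorname{val}_W(z^F)\le\sum_{F\in\Gamma}p_F\operatorname{val}_W(z^F)\le S(\Gamma)+\epsilon N.\tag{2}$$
For $s\in[0,1]$ we have $e^{-\eta s}\le1-(1-e^{-\eta})s$. Therefore adding a pair $e$ to $W$ raises $S(\Gamma)$ by at least
$$\frac{1-e^{-\eta}}{\eta}\,g_\Gamma(e)\ge(1-2\epsilon)g_\Gamma(e).\tag{3}$$

Call the sequence of groups that contain a given fingerprint over time a *chain*. A chain is determined by its final profile, so there are at most $K=(1+1/\epsilon)^{\beta^2}$ chains. Along a chain, groups shrink and values grow, so $S$ never decreases. By (2), it stays in $[-\epsilon N,N]$.

Each edge added in (a) raises $S$ by at least $\epsilon/2$ on some chain. Hence (a) adds at most $3KN/\epsilon$ edges. Step (b) adds $O_\epsilon(N)$ edges, and the graphs $H_j$ also take $O_\epsilon(N)$ words.

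The fingerprints are not stored. To evaluate $g_\Gamma(e)$, we enumerate them and rerun Algorithm 1 for each. Their weights $(1-\epsilon)^{2\operatorname{val}}$ are rationals with a common denominator of $O_\epsilon(N)$ bits. The computation is therefore exact and fits in the stated space. This proves the second claim.

For the first claim we ignore the abort rule, which changes $\mathbb E[\mu(W)]$ by at most $\epsilon N$. The next lemma is the reason for using a pool.

**Lemma 2** *Condition on all coins and on the edges that occupy the slots with heads. Then $H$, the vectors $z^F$ and the groups are determined at every stream position. The other edges of $O$ are uniformly permuted among the slots with tails.*

**Proof** Step (c) reads only $H$ and the edges at positions with heads. It does not read $W$. The vectors and groups are functions of the graphs $H_j$. The last statement holds because the coins are independent of the permutation. ∎

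From now on we condition as in Lemma 2. We redefine the slots to be those with tails, $O$ to be their edges, and $k$ to be their number. The expectation of the new $k$ is $1-\epsilon$ times the old one. It thus suffices to show $\mathbb E[\mu(W)]\ge\alpha k-O(\epsilon N)$, where the hidden constant is absolute. We may assume $\epsilon N\le k\le N/2$. Let $\pi_i$ be the edge in slot $i$, and let $W_i$ be the core-set just before that slot.

**Lemma 3** *At the end of the stream, some $F\in\mathcal F$ satisfies $\operatorname{val}_W(z^F)\le\mu(W)+\epsilon N$.*

**Proof** By the Tutte–Berge formula, there is $U\subseteq V$ with $\mu(W)=|U|+\sum_Z\lfloor|Z|/2\rfloor$, where $Z$ ranges over the components of $W-U$. Call a component large if it has more than $1/\epsilon$ vertices. Let $y$ be $1$ on $U$, $1/2$ on large components, and $0$ elsewhere.

The edges of $W$ that $y$ leaves uncovered lie inside small components. So each vertex has fewer than $1/\epsilon$ of them. There are at most $\epsilon N$ large components, so $\operatorname{val}_W(y)\le\mu(W)+\epsilon N/2$.

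Run Algorithm 1 with the following rule in place of a fingerprint: raise $v$ if $z_v<y_v$, and raise its neighbors along uncovered edges otherwise. A step of the second kind raises $|z|$ by at least $\Delta/2$. Hence these steps form a set $F\in\mathcal F$, and the run produces $z^F$.

A step of the first kind keeps $z_v\le y_v$, because both numbers are half-integers. In a step of the second kind, a raised neighbor $u$ with $y_u+y_v\ge1$ satisfies
$$z_u<1-z_v\le1-y_v\le y_u$$
before the step, so it does not pass $y_u$. Fewer than $1/\epsilon$ other neighbors are raised. Consequently,
$$\sum_v\max\{0,z^F_v-y_v\}\le\frac{2N}{\Delta}\cdot\frac1{2\epsilon}\le\frac{\epsilon N}2.$$
It follows that $\operatorname{val}_W(z^F)\le\operatorname{val}_W(\max\{y,z^F\})\le\operatorname{val}_W(y)+\epsilon N/2$. ∎

By (2) and Lemma 3, it is enough to show that $S$ ends large on every chain. The next two lemmas describe what the pool contributes.

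**Lemma 4** *At any stream position, let $z=z^F$ for any $F$, and let $T$ be a matching of heavy pairs. Then $d_z(T)\le|z|/2+\epsilon N$.*

**Proof** The vector $z$ leaves fewer than $\Delta N/2$ edges of the current $H_j$ uncovered. At most $N$ edges have entered $H$ since the epoch began. So at most $\Delta N$ edges of $H$ are uncovered.

Put $h_v=\deg_H(v)/\beta$. Every edge of $H$ has $h_u+h_v\le1$, and therefore
$$\sum_vh_v(h_v-z_v)=\frac1\beta\sum_{uv\in H}(h_u+h_v-z_u-z_v)\le\frac{\Delta N}\beta.$$
The identity $4h(h-z)+z=4(1-z)h^2+z(2h-1)^2$ now gives
$$4\sum_v(1-z_v)h_v^2\le|z|+4\Delta N/\beta.$$
For $uv\in T$, both $1-z_u$ and $1-z_v$ are at least $d_z(uv)$. Also $h_u+h_v\ge1-1/\beta$, so $h_u^2+h_v^2\ge1/2-1/\beta$. Thus $(2-4/\beta)d_z(T)\le|z|+4\Delta N/\beta$. Since $d_z(T)\le N/2$, we obtain $d_z(T)\le|z|/2+3\Delta N/\beta$. ∎

**Lemma 5** *With probability at least $1-Ne^{-\epsilon^2N/8}$, the following holds for every $F$ and every slot $i$. If $z_j$ denotes the vector $z^F$ at slot $j$, then*
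$$|z_i|+d_{z_i}(O\cap W_i)\ \ge\ k-\Big(1-\frac{i-1}k\Big)(k-|z_i|)-\frac1{2k}\sum_{j<i}|z_j|-2\epsilon N.$$

**Proof** Fix $F$ and $i$. Let $T_j\subseteq O$ be the pairs that are heavy at slot $j$. By Lemma 2, the sets $T_j$ and the vectors $z_j$ do not depend on $\pi$. A light edge belongs to $W$ after it arrives, so
$$d_{z_i}(O\cap W_i)\ge A:=\sum_{j<i}\mathbf 1[\pi_j\notin T_j]\,d_{z_i}(\pi_j).$$
Since $O$ is a matching, $d_{z_i}(O)\ge k-|z_i|$. Since $z_i\ge z_j$, Lemma 4 gives $d_{z_i}(T_j)\le|z_j|/2+\epsilon N$. Hence
$$\mathbb E[A]\ge\frac1k\sum_{j<i}\big(k-|z_i|-|z_j|/2\big)-\epsilon N.$$
A transposition of $\pi$ changes $A$ by at most $2$. The martingale that reveals $\pi$ one slot at a time therefore has differences at most $2$. Azuma's inequality gives
$$\Pr[A<\mathbb E[A]-\epsilon N]\le e^{-\epsilon^2N^2/(8k)}\le e^{-\epsilon^2N/4}.$$
A union bound over $F$ and $i$, using (1), proves the lemma. ∎

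Next we show that a cover of small value gains from many edges of $O$.

**Lemma 6** *For every $z$ and $W$,*
$$\sum_{o\in O}\big(\operatorname{val}_{W+o}(z)-\operatorname{val}_W(z)\big)\ge k+|z|+d_z(O\cap W)-2\operatorname{val}_W(z).$$

**Proof** Let $Q=O\cap W$, and let $M\subseteq W$ be a matching that maximizes $d_z(M)$. The components of $M\triangle Q$ are alternating paths and cycles. Give a component $P$ the surplus $d_z(M\cap P)-d_z(Q\cap P)$. Surpluses are nonnegative by the choice of $M$, and they sum to $d_z(M)-d_z(Q)$.

Take $o\in O\setminus Q$. Its endpoints are not matched by $Q$. So each of them is either unmatched by $M$ or an end of a path component. Replace $M$ by $Q$ on these at most two components, and add $o$. This shows that $o$ raises the value by at least $d_z(o)$ minus their surpluses.

A path has two ends, so it is charged by at most two edges of $O$. The sum in the lemma is therefore at least
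$$d_z(O)-d_z(Q)-2\big(d_z(M)-d_z(Q)\big).$$
Substituting $d_z(O)\ge k-|z|$ and $d_z(M)=\operatorname{val}_W(z)-|z|$ completes the proof. ∎

Lemma 6 sums over all of $O$, including edges that have already been discarded. We need the next edge to be about as useful as an average one.

Let $B_i$ be the set of edges of $O$ that would leave $W$ unchanged if they arrived in slot $i$. In particular, $O\cap W_i\subseteq B_i$. Let $\tau_i$ be a blank if $\pi_i\in B_i$, and let $\tau_i=\pi_i$ otherwise. The state of the algorithm before slot $i$, and hence $B_i$, is a function of $\tau_{<i}$.

**Lemma 7** *For each $i$, let $f_i:O\to[0,1]$ be determined by $\tau_{<i}$ and vanish on $B_i$. Put $\bar f_i=\frac1k\sum_{o\in O}f_i(o)$. Then*
$$\mathbb E\Big[\max\Big\{0,\sum_{i=1}^k\big(\bar f_i-f_i(\pi_i)\big)\Big\}\Big]\le5k^{3/4}.$$

**Proof** Fix $i$, and put $r=k-i+1$ and $\xi=r^{-1/4}$. We first show that every $f$ satisfying the hypothesis at slot $i$ obeys
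$$\mathbb E[\bar f]\le\mathbb E[f(\pi_i)]+3\xi.\tag{4}$$
Let $R_j=\{\pi_j,\dots,\pi_k\}$. For $j<i$, define
$$b_j=\frac{|B_j\cap R_j|}{|R_j|},\qquad \hat b_j=\frac{|B_j\cap R_i|}{r},\qquad X_j=\frac{\mathbf 1[\pi_j\in B_j]}{b_j+\xi}.$$
We have $0\le X_j\le1/\xi$ and $\mathbb E[X_j\mid\pi_{<j}]\le1$. Given $\pi_{<j}$, the set $R_i$ is a uniform $r$-subset of $R_j$. So $\hat b_j$ has conditional mean $b_j$ and conditional variance at most $1/r$, which gives $\mathbb E|\hat b_j-b_j|\le\xi^2$.

Let $j<i\le l$. Swapping $\pi_j$ and $\pi_l$ is a bijection of the event $\{\pi_j,\pi_l\in B_j\}$. It preserves $b_j$. It also preserves $\tau_{<i}$, and hence $f$, because slot $j$ is blank in both orders. Therefore
$$\mathbb E\big[f(\pi_j)X_j\mathbf 1[\pi_l\in B_j]\big]=\mathbb E\big[f(\pi_l)X_j\mathbf 1[\pi_l\in B_j]\big]\le\mathbb E[f(\pi_l)X_j]=\mathbb E[f(\pi_i)X_j].$$
The last equality holds because $f$ and $X_j$ depend only on $\pi_{<i}$. Averaging over $l\ge i$ yields
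$$\mathbb E[f(\pi_j)X_j\hat b_j]\le\mathbb E[f(\pi_i)X_j].$$

If $\pi_j\notin B_j$, then $\pi_j\in W_i$, and so $f(\pi_j)=0$. Thus in all cases
$$f(\pi_j)=f(\pi_j)X_j(b_j+\xi)\le f(\pi_j)X_j\hat b_j+\xi X_j+|\hat b_j-b_j|/\xi.$$
Taking expectations gives $\mathbb E[f(\pi_j)]\le\mathbb E[f(\pi_i)X_j]+2\xi$.

The martingale $\sum_{j<i}(X_j-\mathbb E[X_j\mid\pi_{<j}])$ has second moment at most $k/\xi^2$. Its expected absolute value is thus at most $\sqrt k/\xi\le\xi k$. Summing over $j<i$, we get
$$\mathbb E\Big[\sum_{j<i}f(\pi_j)\Big]\le(i-1)\,\mathbb E[f(\pi_i)]+3\xi k.$$
Each slot $l\ge i$ has $\mathbb E[f(\pi_l)]=\mathbb E[f(\pi_i)]$. Adding these terms and dividing by $k$ proves (4).

Now let $c_i=\mathbb E[f_i(\pi_i)\mid\tau_{<i}]$. Applying (4) to $f_i\cdot\mathbf 1[\bar f_i>c_i]$ gives
$$\mathbb E[\max\{0,\bar f_i-c_i\}]\le3(k-i+1)^{-1/4}.$$
These bounds sum to at most $4k^{3/4}$. Finally, $f_i(\pi_i)$ is determined by $\tau_{\le i}$, since it is zero when $\tau_i$ is blank. So $\sum_i(c_i-f_i(\pi_i))$ is a martingale with differences at most $1$, and its expected absolute value is at most $\sqrt k$. ∎

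We can now follow the soft minimum along a chain. By Lemma 2, the chains do not depend on $\pi$.

**Lemma 8** *For every chain there is a random variable $Y\ge0$ with $\mathbb E[Y]\le5k^{3/4}$ and the following property. On the event of Lemma 5, the final value of $S$ on this chain is at least $\alpha k-O(\epsilon N)-Y$.*

**Proof** Let $\Gamma_i$ be the group of the chain just before slot $i$, and let $D_i=k-S(\Gamma_i)$ at that moment. Let $D_{k+1}$ be the same quantity at the end of the stream.

All $F\in\Gamma_i$ share their profile. So for each $j\le i$, their sizes $|z^F|$ at slot $j$ lie in a common interval $[x_j,x_j+\epsilon N)$, where $x_j$ is a multiple of $\epsilon N$ fixed by the chain. Put
$$L_i=\Big(1-\frac{i-1}k\Big)(k-x_i)+\frac1{2k}\sum_{j<i}x_j.$$
By Lemma 5, every $F\in\Gamma_i$, with $z=z^F$ at slot $i$, satisfies
$$\operatorname{val}_{W_i}(z)\ge|z|+d_z(O\cap W_i)\ge k-L_i-3\epsilon N.\tag{5}$$
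Together with (2), this gives
$$D_i\le L_i+4\epsilon N.\tag{6}$$

Let $g_i(o)$ be the gain $g_{\Gamma_i}(o)$ just before slot $i$ if that gain is at least $\epsilon$, and $0$ otherwise. By step (a), $g_i$ vanishes on $B_i$. Average Lemma 6 with the weights $p_F$, and apply (5) and (2). Dropping the gains below $\epsilon$ costs at most $\epsilon k$, so
$$\bar g_i\ge\frac{2D_i-L_i-6\epsilon N}{k}.\tag{7}$$
By (3) and the monotonicity of $S$,
$$D_{i+1}-D_i\le-g_i(\pi_i)+2\epsilon.\tag{8}$$

We combine these inequalities using a weight function. Let $I=\int_0^1e^{u^2}du=1.4626\ldots$, and define
$$\psi(t)=\frac{e^{t-1}}{I}\int_{\sqrt{1-t}}^1e^{u^2}du,\qquad 0\le t\le1.$$
Then $\psi(0)=0$, $\psi(1)=1$, and
$$\psi'(t)-\psi(t)=\frac1{2I\sqrt{1-t}}.\tag{9}$$
In particular, $\psi$ is increasing. We also have $\psi'\ge2\psi$. Indeed, with $s=\sqrt{1-t}$, this says that $2s\int_s^1e^{u^2}du\le e^{s^2}$. The left side is at most $2s(I-s)\le3s-2s^2$, and $3s-2s^2\le1+s^2\le e^{s^2}$.

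Apply Lemma 7 to $f_i=\psi(i/k)g_i$, and let $Y$ be the maximum that appears in its statement. By (7) and (8),
$$\sum_{i=1}^k\psi(i/k)(D_{i+1}-D_i)\le\frac1k\sum_{i=1}^k\psi(i/k)(L_i-2D_i)+7\epsilon N+Y.\tag{10}$$

For $t\in[\frac{i-1}k,\frac ik)$, put $D(t)=D_i$, $x(t)=x_i$, and
$$L(t)=(1-t)(k-x(t))+\frac12\int_0^tx(s)\,ds.$$
On this interval $|L(t)-L_i|=O(N/k)$. Moreover, $|D_i|$ and $|L_i|$ are $O(N)$, and $\psi$ has total variation $1$. So the sum on the right of (10), with its factor $1/k$, differs from $\int_0^1\psi(L-2D)\,dt$ by $O(N/k)$. As $k\ge\epsilon N$, these errors are $O(\epsilon N)$ for large $N$.

Summation by parts gives
$$\begin{aligned}
D_{k+1}&=\int_0^1\psi'D\,dt+\sum_{i=1}^k\psi(i/k)(D_{i+1}-D_i)\\
&\overset{(a)}\le\int_0^1\big((\psi'-2\psi)D+\psi L\big)\,dt+O(\epsilon N)+Y\\
&\overset{(b)}\le\int_0^1(\psi'-\psi)L\,dt+O(\epsilon N)+Y.
\end{aligned}$$
Inequality $(a)$ follows from (10). Inequality $(b)$ uses (6), $\psi'\ge2\psi$ and $\int_0^1\psi'=1$.

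In the last integral, the unknown function $x$ cancels. Exchanging the order of integration,
$$\int_0^1\frac{L(t)}{\sqrt{1-t}}\,dt=\frac{2k}3-\int_0^1x(t)\sqrt{1-t}\,dt+\int_0^1x(s)\sqrt{1-s}\,ds=\frac{2k}3.$$
By (9), $D_{k+1}\le k/(3I)+O(\epsilon N)+Y$. Since $\alpha=1-1/(3I)$, the lemma follows. ∎

The fingerprint of Lemma 3 lies on one of the at most $K$ chains. On the event of Lemma 5, inequality (2) and Lemmas 3 and 8 give
$$\mu(W)\ge\alpha k-O(\epsilon N)-\sum_{\text{chains}}Y.$$
The sum has expectation at most $5KN^{3/4}$. The failure of the event costs at most $N^2e^{-\epsilon^2N/8}$ in expectation. Both are at most $\epsilon N$ for $N\ge N_0(\epsilon)$. This proves the first claim of Theorem 1. ∎

### 4.2 Streaming Algorithm

The error in Theorem 1 is proportional to the number of vertices. We make it proportional to $\mathrm{OPT}$ by hashing.

Given $\delta\in(0,1)$, choose an admissible $\epsilon\le\delta^2/(32C)$. For every power of two $N\le8n/\delta$, the algorithm INJECTION-STREAMING maps the vertices to $N$ buckets with a pairwise independent hash function. It drops loops and runs INJECTION-CORESET on the hashed stream. If $N<N_0(\epsilon)$, it stores all arriving pairs instead.

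With each stored pair, the algorithm keeps one original edge that maps to it. A matching of stored pairs then lifts to a matching of the input graph. The output is the largest matching found in any of the runs.

**Theorem 2** *For every $\delta\in(0,1)$,* INJECTION-STREAMING *has the following properties:*

- *On every injected stream, it outputs a matching $M$ with $\mathbb E|M|\ge(\alpha-\delta)\mathrm{OPT}$.*
- *It makes one pass and uses $O_\delta(n)$ words.*

**Proof** Assume $k\ge1$. Since $k\le n/2$, one run has $8k/\delta\le N<16k/\delta$. Call an edge of $O$ *spoiled* if one of its endpoints shares a bucket with another of the $2k$ endpoints of $O$. Each edge is spoiled with probability at most $4k/N\le\delta/2$.

Condition on the hash function and on the positions of the spoiled edges. The images of the unspoiled edges form a matching, and they are uniformly permuted among their slots. Thus the hashed stream is an injected stream. Theorem 1 gives
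$$\mathbb E|M|\ge\alpha(1-\delta/2)k-C\epsilon N\ge(\alpha-\delta)k.$$
The same bound is immediate if this run stores all pairs.

The run with $N$ buckets uses $O_\delta(N)$ words, and the values of $N$ sum to $O(n/\delta)$. ∎

### 4.3 Distributed Algorithm

Suppose the edges are divided among any number of machines. Each machine sends one message to the next, and the last one outputs a matching. The edges of a fixed maximum matching $O$ are assigned to machines independently and uniformly. All other edges are assigned by an adversary who does not see that assignment. For two machines, this is the model of Cipriani Huete et al. (2025).

**Corollary 1** *In this model, there is a protocol with expected approximation factor $\alpha-\delta$ and messages of $O_\delta(n)$ words.*

**Proof** Each machine shuffles its edges, feeds them to INJECTION-STREAMING, and forwards the memory state. The distribution of the resulting stream is invariant under permutations of $O$. Given the positions of all other edges, it is therefore an injected stream, and Theorem 2 applies. ∎

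## 5. Conclusion

We showed that a random order on a single hidden matching suffices for a $0.772$-approximation in one pass and linear memory, whatever else is injected into the stream. A pool from which only a random fraction is committed, first used against deletions, makes a small family of vertex covers independent of that order. The algorithm can then raise the values of all these covers together. The optimal factor under injections, and whether our factor can be reached in polynomial time, are not determined here.
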